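# Identifying Discount Functions and Naivete Nonparametrically in Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite horizon dynamic discrete choice model with persistent, continuously distributed prices. The agent has an arbitrary discount function and arbitrary beliefs about the continuation values that guide her future selves. We prove that, under exclusion restrictions, one period's choice probabilities point identify the entire discount function. For every horizon, they also identify how she expects to choose and how she would like to choose. Preference reversals, naivete, and the demand for commitment are thus identified from data in which no commitment is offered. Utility is identified without normalizing a reference action if and only if discounting is not geometric. As a special case, the partially naive quasi-hyperbolic model is point identified. For generic price effects, the distribution of the utility shocks is identified as well. With finitely many states, the discount function is not identified even if utility is known and the agent is sophisticated.

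## 1 Introduction

A present-biased agent may want her future selves to do one thing, expect them to do a second, and end up doing a third. Observational data record only the third, but welfare analysis needs all three. Fang and Wang (2015) proposed to recover them from a stationary dynamic discrete choice model with exclusion restrictions on utility. Their agent has a long run discount factor $\delta$ and a present-bias factor $\beta$, and attributes a present-bias factor $\tilde\beta$ to her future selves. Abbring and Daljord (2020a) showed that Fang and Wang's identification argument fails, and posed the partially naive case as an open question.

Abbring, Daljord, and Iskhakov (2025; henceforth ADI) treated the sophisticated case, $\tilde\beta=\beta$, with finitely many states. Building on Abbring and Daljord (2020b), they gave conditions under which two exclusion restrictions confine $(\beta,\delta)$ to a finite set. Their argument needs sophistication, because it replaces the choice probabilities that the agent expects with those that the econometrician observes. They also argued that exclusion restrictions reflect preference reversals poorly, and suggested turning to data on commitment.

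We show that, with continuous prices, exclusion restrictions identify preference reversals completely. We need neither sophistication nor a parametric discount function. Our agent weighs utility $t$ periods ahead by an unrestricted $D_t>0$. She believes that her self $t$ periods ahead will act on some continuation value function $W_t$, which need not be correct, stationary, or derived from any discount function. The model covers standard specifications of brand loyalty and machine replacement.

Our main result, Theorem 2, is that the current choice probabilities determine all $D_t$ and, for each $t$, the choice probabilities that the agent expects and those that she would like. This is global point identification, at every structure that satisfies explicit conditions. The theorem also gives the exact identified set for utility. We first prove it for logit shocks. Theorem 3 allows for an unknown shock distribution when price effects are generic. Theorem 5 derives point identification of $(\beta,\tilde\beta,\delta)$, whichever equilibrium is played.

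The argument proceeds one horizon at a time. The exclusion restrictions reveal how the agent values next period's state. That value is $D_1$ times the McFadden surplus of the choice she expects to make, plus a correction for her disagreement with that choice. As functions of complex prices, the surplus has logarithmic singularities and the correction has only poles. The location of the singularities gives her beliefs, and their coefficient gives $D_1$. What remains reveals how she values the state two periods ahead, and the argument repeats. The main obstacle is that a persistent price moves all unknown continuation values along with current utility. We overcome it with Borel's (1897) theorem on exponentials of entire functions.

Earlier point identification results restrict either beliefs or the decision problem. Tsubota (2026) treated sophisticated quasi-hyperbolic agents with a finite horizon. Wang, Weiergraeber, and Xiao (2022) treated sophisticated and naive ones with a terminating action. Levy and Schiraldi (2020) used history dependence to identify geometric and quasi-hyperbolic discounting. Daljord, Nekipelov, and Park (2019) identified a nonparametric discount function in a finite horizon problem with a terminating action. Mahajan, Michel, and Tarozzi (2025) allowed for partial naivete and unobserved types in a three-period model. Heidhues and Strack (2021) showed that task completion data do not identify present bias if the payoff distribution is unknown. We know of no earlier result that identifies unrestricted beliefs about future behavior, or a nonparametric discount function, from stationary choice probabilities.

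Two of our ideas have precedents. Carrera et al. (2022) measured perceived present bias in an experiment from the failure of the envelope theorem in the willingness to pay for incentives. Our correction term is an observational counterpart of their measure. Fefferman (1994) used complex singularities to recover a neural network layer by layer from its output.

## 2 Model

### 2.1 Primitives

In each period, the agent chooses an action $k\in\{1,\dots,K\}$ after observing a state $x=(y,z)$ and shocks $\epsilon_1,\dots,\epsilon_K$. The endogenous state $y$ takes values in $\{1,\dots,J\}$, with $J\ge2$. Under action $k$ it has transition matrix $Q_k$, with rows $Q_k(y)$. The exogenous state $z$ lies in $\mathbb R^d$, with $d\geq K-1$. For $k<K$, we call $z_k$ the price of action $k$, although it may be a log price or another payoff shifter. Any further coordinates only help to forecast prices. Next period's $y$ and $z$ are independent given the current state and action.

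**Assumption 1 (Transitions).**

(a) Next period's exogenous state is $Az+\eta_1+\eta_2$, with $A$ nonsingular. The innovations are independent of each other and of the past. The first is $N(0,\Sigma)$, with $\Sigma$ positive definite. The second, which may be constant, has a characteristic function without zeros.

(b) The rows of $Q_1$ are equal, and $Q_K$ is nonsingular.

Part (a) includes Gaussian first order vector autoregressions. In part (b), action 1 renews the endogenous state, as buying a given brand or replacing a machine does. Action $K$ preserves information about it, as buying nothing or keeping the machine does.

Action $k$ yields utility $u_k(x)+\epsilon_k$, where
$$
u_k(y,z)=\alpha_k(y)+f_k(z_k). \tag{1}
$$
The $f_k$ are unknown continuous functions with $f_k(0)=0$, and $f_K=0$. Equation (1) contains our exclusion restrictions: rival prices do not enter $u_k$, and no price enters the effect of $y$ on $u_k$. The vectors $\alpha_k\in\mathbb R^J$ are unrestricted. In particular, we do not set $\alpha_K=0$.

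The shocks are independent over time and of the states and their innovations. Except in Section 4, they are also independent across actions and type 1 extreme value with mean zero. The *discount function* is a summable sequence $D_1,D_2,\dots$ of positive numbers, and $D_0=1$.

### 2.2 Choices

We treat functions of $x$ as maps from $\mathbb R^d$ to $\mathbb R^J$, with supremum norm $\|\cdot\|$, and write $\Pi U(z)=\mathbb E\,U(Az+\eta_1+\eta_2)$. A self who attaches value $W$ to next period's state chooses $k$ with probability
$$
p_k(x;W)=\frac{\exp\{u_k(x)+Q_k(y)\Pi W(z)\}}{\sum_j\exp\{u_j(x)+Q_j(y)\Pi W(z)\}}. \tag{2}
$$

The agent knows the utilities and the distributions of states and shocks. Her *beliefs* about herself are a sequence $W_1,W_2,\dots$ of bounded continuous functions. She expects her self $t$ periods ahead to choose with the *perceived choice probabilities* $p_{k,t}=p_k(\cdot\,;W_t)$. She therefore expects that self to receive
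$$
r_t(x)=\sum_k p_{k,t}(x)\left[u_k(x)-\ln p_{k,t}(x)\right]-\bar f(z), \tag{3}
$$
net of $\bar f(z)=\max_kf_k(z_k)$. Because $z$ is exogenous, subtracting $\bar f$ affects no choice, and it makes $r_t$ bounded.

Let $M_t(z)$ be the stochastic matrix with rows $\sum_kp_{k,t}(y,z)Q_k(y)$. Her current valuation of the state $t$ periods ahead is the bounded continuous function $V_t$ that satisfies
$$
V_t=D_tr_t+M_t\Pi V_{t+1},\quad t\geq1,\qquad \|V_t\|\to0. \tag{4}
$$
This system has at most one solution, and has one if, for example, the $W_t$ are uniformly bounded. A *structure* is a collection $(\alpha,f,D,W)$ for which it has one.

The agent's *actual* and *preferred* choice probabilities are
$$
s_k=p_k(\cdot\,;V_1)\qquad\text{and}\qquad p^*_{k,t}=p_k(\cdot\,;V_{t+1}/D_t).
$$
The latter describe what she would like her self $t$ periods ahead to do, given what she expects of later selves. She is sophisticated if $W_t=V_1$ for all $t$, and fully naive if $W_t=V_{t+1}/D_t$ for all $t$. Section 5 covers partial naivete. She could also, for instance, be realistic about next week and optimistic about next year.

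## 3 Identification

The data are $Q_1,\dots,Q_K$, $\Pi$, and the actual choice probabilities $s_k(x)$ at all states. A feature of a structure is *identified* if all structures with the same $s$ share it. We mark objects that belong to a second structure with primes.

For vectors, $a\simeq b$ means that $a-b$ is a multiple of $\mathbf 1=(1,\dots,1)^\top$. For functions of $z$, the multiple may depend on $z$. If $M$ is a nonsingular stochastic matrix, then $Ma\simeq Mb$ if and only if $a\simeq b$. Also, $Q_1a\simeq0$ for all $a$.

### 3.1 Basic results

We first explain why we depart from ADI's finite state space.

**Theorem 1 (Nonidentification with finitely many states).** Let $z$ follow a finite Markov chain instead, and let the agent be sophisticated. Let $P$ be the transition matrix of $x$ under $s$, and write $\det(\lambda I-P)=\sum_jq_j\lambda^j$, with $q_j=0$ for $j<0$. For each $n\ge1$ and all small enough $\varepsilon$, a sophisticated agent with the same utility and discount function $D_t'=D_t+\varepsilon q_{t-n}$ has an equilibrium with the same $s$. In particular, $D$ is not identified. If $P$ is nonsingular, no single $D_n$ is.

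*Proof.* Sophistication makes $r_t=r$ the same for all $t$, so that $V_1=\sum_{t\geq1}D_tP^{t-1}r$. Keep the beliefs $W_t=V_1$ and replace $D$ with $D'$. By the Cayley–Hamilton theorem,
$$
V_1'-V_1=\varepsilon P^{n-1}\sum_jq_jP^jr=0 .
$$
So choices are unchanged and beliefs remain correct. Finally, $q_0\neq0$ if $P$ is nonsingular. ∎

Under Assumption 1, taking expectations makes functions very smooth but loses no information.

**Lemma 1.** Suppose that Assumption 1 holds and that $U$ is bounded and continuous. Then $\Pi U$ extends to an entire function on $\mathbb C^d$ that is bounded on each set $\{|\operatorname{Im}z|\le C\}$. If $\Pi U\simeq0$ on a nonempty open subset of $\mathbb R^d$, then $U\simeq0$.

*Proof.* Let $\phi$ be the density of $\eta_1$. We have $\Pi U(z)=\int\mathbb E[U(w+\eta_2)]\,\phi(w-Az)\,dw$ and
$$
|\phi(w-Az)|=\phi(w-A\operatorname{Re}z)\exp\left\{\tfrac12(A\operatorname{Im}z)^\top\Sigma^{-1}A\operatorname{Im}z\right\}.
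$$
This gives the first claim. For the second, let $g$ be the difference of two coordinates of $U$. By analyticity, $\Pi g$ vanishes everywhere. Because $A$ is nonsingular, $g$ integrates to zero against every translate of the density of $\eta_1+\eta_2$. By Wiener's (1932) theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$. Hence $g=0$. ∎

### 3.2 Exclusion restrictions

The exclusion restrictions identify the price effects, and identify the contrasts of $V_1$ across $y$ up to constants. This step parallels the finite state inversions in An, Hu, and Xiao (2021) and Tsubota (2026).

**Lemma 2.** Suppose that Assumption 1 holds and that two structures have the same $s$. Then $f'=f$, and there are $c,\nu\in\mathbb R^J$ such that
$$
\alpha_k'=\alpha_k+\nu-Q_kc\ \text{ for all }k\qquad\text{and}\qquad V_1'\simeq V_1+c. \tag{5}
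$$

*Proof.* Let $\xi=\Pi(V_1'-V_1)$. Equal choice probabilities imply equal value contrasts, so that
$$
\alpha_k'-\alpha_k+[f_k'(z_k)-f_k(z_k)]\mathbf 1+Q_k\xi(z)=\alpha_K'-\alpha_K+Q_K\xi(z) \tag{6}
$$
for all $k$ and $z$. For $k=1$, this gives $\xi\simeq c$, with $c=Q_K^{-1}(\alpha_1'-\alpha_1-\alpha_K'+\alpha_K)$. By Lemma 1, $V_1'\simeq V_1+c$. We can now replace $\xi(z)$ with $c$ in (6). Let $\nu$ be the resulting right hand side. Setting $z=0$ gives the expression for $\alpha_k'$, and then (6) gives $f'=f$. ∎

### 3.3 Separating discounting from beliefs

Fix $t$ and define
$$
\begin{aligned}
a_k(y,z)&=\alpha_k(y)-\alpha_K(y)+[Q_k(y)-Q_K(y)]\Pi W_t(z),\\
\chi_k(y,z)&=D_t[\alpha_k(y)-a_k(y,z)]+Q_k(y)\Pi V_{t+1}(z),\\
S(y,z)&=1+\sum_{k<K}\exp\{f_k(z_k)+a_k(y,z)\}.
\end{aligned}
$$
We write $f(z)$ and $a(y,z)$ for the vectors with entries $f_k(z_k)$ and $a_k(y,z)$, $k<K$. By Lemma 1, $a_k$ and $\chi_k$ are entire in $z$ and bounded on $\mathbb R^d$. Because $p_{k,t}=e^{f_k+a_k}/S$, equations (3) and (4) give
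$$
V_t(y,z)+D_t\bar f(z)=D_t\ln S(y,z)+\sum_kp_{k,t}(y,z)\,\chi_k(y,z). \tag{7}
$$

The first term on the right is the discounted perceived surplus. The second contains the anticipated preference reversal: $\chi_k-\chi_K$ equals $D_t$ times the difference between the preferred and the perceived log odds of $k$ against $K$.

**Example 1.** Let $K=2$, and imagine that we could vary $\tau=e^{f_1}$ while holding $a_1$, $\chi_1$, and $\chi_2$ fixed. The right hand side of (7) would be
$$
D_t\ln(1+\tau e^{a_1})+\chi_2+(\chi_1-\chi_2)\frac{\tau e^{a_1}}{1+\tau e^{a_1}} .
$$
This has a logarithmic singularity at $\tau=-e^{-a_1}$, with coefficient $D_t$. No rational function can offset it, so both $a_1$ and $D_t$ would be identified.

Our data offer no such experiment. Each change in a price also moves the unknown functions $a_k$ and $\chi_k$. Moreover, we only learn about differences of $V_t$ across $y$. The following two assumptions deal with these problems. We impose them on the structure that generates the data, but not on its competitors.

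**Assumption 2 (Price effects).** For each $k<K$, there is a nonempty open interval on which one of the following holds.

(i) The function $f_k$ coincides with an entire function $f_k^\circ$ that is unbounded on $\mathbb R$. If $k=1$, the real part of $f^\circ_1$ is also unbounded above on some horizontal line in $\mathbb C$.

(ii) The function $f_k$ is nowhere real analytic. In this case, we set $f_k^\circ(\zeta)=\zeta$.

Case (i) includes any utility that has a linear piece with nonzero slope, or a polynomial piece of odd degree. It also includes $\kappa(e^{\rho\zeta}-1)$ with $\kappa\rho\ne0$ (use the line $\operatorname{Im}\zeta=\pi/\rho$ if $\kappa<0$). So it covers linear and power utility of the price when $z_k$ is a log price. Case (ii) holds for a residual set of continuous functions, because it includes the nowhere differentiable ones. Some condition is needed, since $f=0$ returns us to Theorem 1. By Lemma 2, Assumption 2 concerns an identified object.

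**Assumption 3 (Perceived state dependence).** For each $t$, there are $k$ and $z$ such that $p_{k,t}(y,z)$ varies with $y$.

This assumption is weak. If it fails at $t$, then $a_1\simeq0$, and so $W_t\simeq Q_K^{-1}(\alpha_1-\alpha_K)$ by Lemma 1. It therefore excludes at most one belief per horizon, up to $\simeq$. Sections 5 and 6 derive it from primitives.

**Lemma 3.** Suppose that Assumption 2 holds. Let $F$ be real analytic on $\mathbb R^2$, with $F(f_k(\zeta),\zeta)=0$ for all $\zeta\in\mathbb R$. In case (i), $F(f_k^\circ(\zeta),\zeta)=0$ for all $\zeta\in\mathbb R$. In case (ii), $F=0$.

*Proof.* In case (i), $F(f_k^\circ(\zeta),\zeta)$ is analytic and vanishes on an interval. In case (ii), let $\mathcal I$ be the interval and suppose that $F\neq0$. Not all derivatives $\partial_1^jF$ vanish on the graph of $f_k$ over $\mathcal I$, because $F$ would then vanish on $\mathbb R\times \mathcal I$. Take the smallest $j\geq1$ such that $\partial_1^jF(f_k(\zeta_0),\zeta_0)\ne0$ for some $\zeta_0\in \mathcal I$. Then $\partial_1^{j-1}F$ vanishes on the graph. By the analytic implicit function theorem and the continuity of $f_k$, the function $f_k$ is analytic near $\zeta_0$. This is a contradiction. ∎

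We apply Lemma 3 to one coordinate at a time. It shows that an identity $\Phi(f(z),z)=0$, with $\Phi$ real analytic on $\mathbb R^{K-1}\times\mathbb R^d$, remains true if we replace $f$ with $f^\circ$. In case (ii), we can even replace $f_k(z_k)$ with a free variable.

The next lemma supplies the experiment of Example 1 for a special class of identities. Let $\mathcal B$ be the space of entire functions on $\mathbb C^d$ that are bounded on $\mathbb R^d$. Let $\mathcal E$ be the ring of finite linear combinations of the functions $e^b$, $b\in\mathcal B$.

**Lemma 4.** Suppose that Assumption 2 holds. Let $H(\tau,z)$ be a polynomial in $\tau=(\tau_1,\dots,\tau_{K-1})$ with coefficients in $\mathcal E$. If $H(e^{f^\circ(z)},z)=0$ on $\mathbb R^d$, then all its coefficients are zero.

*Proof.* Borel's theorem states that $e^{g_1},\dots,e^{g_n}$ are linearly independent over $\mathbb C$ if the $g_i$ are entire and no $g_i-g_j$, $i\neq j$, is constant (Borel, 1897; Lang, 1987, Chapter VII). The version for $\mathbb C^d$ follows from that for $\mathbb C$ by restriction to a complex line on which no difference is constant.

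By assumption, $H(e^{f^\circ(z)},z)$ is a finite sum of terms $c_i\exp\{n_i\cdot f^\circ(z)+b_i(z)\}$ that vanishes on $\mathbb R^d$, and thus on $\mathbb C^d$. Here, $n_i$ is an integer vector and $b_i\in\mathcal B$. Group the terms whose exponents differ by constants. By Borel's theorem, each group sums to zero.

If $n_i\ne n_j$, then $(n_i-n_j)\cdot f^\circ$ is unbounded on $\mathbb R^d$, because the $f_k^\circ$ are unbounded functions of different coordinates. So all terms in a group have the same $n_i$. For each $n$, the terms with $n_i=n$ therefore sum to zero. Their sum is $e^{n\cdot f^\circ}$ times the coefficient of $\tau^n$. ∎

We can now separate discounting from beliefs.

**Lemma 5.** Suppose that Assumptions 1–3 hold, and fix $t$. If a second structure has $f'=f$ and $V_t'\simeq V_t+b$ for some $b\in\mathbb R^J$, then $D_t'=D_t$ and $p'_{k,t}=p_{k,t}$ for all $k$. Moreover, there is no $b\in\mathbb R^J$ such that $V_t\simeq b$.

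*Proof.* Fix any $y$. By Assumption 3, there is a $\hat y$ such that the functions $a(y,\cdot)$ and $a(\hat y,\cdot)$ differ. Difference (7) between $y$ and $\hat y$, and then between the two structures. This gives
$$
D_t\ln G-D_t'\ln G'=R,\qquad G=\frac{S(y,\cdot)}{S(\hat y,\cdot)},\qquad G'=\frac{S'(y,\cdot)}{S'(\hat y,\cdot)}, \tag{8}
$$
on $\mathbb R^d$. Here, $R$ is a constant plus a signed sum of four terms of the form $\sum_ke^{f_k+a_k}\chi_k/S$.

By Lemma 3, we may replace $f$ with $f^\circ$ in (8), and we do so for the rest of the proof. The four functions $S$ are then entire, and $G$, $G'$, and $R$ are meromorphic on $\mathbb C^d$. On $\mathbb R^d$, both $G$ and $G'$ lie between positive constants, because the $a_k$ and $a_k'$ are bounded. Define
$$
L_y(\tau,z)=1+\sum_{k<K}\tau_ke^{a_k(y,z)},
$$
so that $S(y,z)=L_y(e^{f^\circ(z)},z)$. Define $L_{\hat y}$, $L'_y$, and $L'_{\hat y}$ in the same way.

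For an irreducible analytic hypersurface $Z\subset\mathbb C^d$, let $\operatorname{ord}_ZG$ be the order of $G$ along $Z$, which is negative for a pole. A meromorphic function that has order zero along every $Z$ is entire and has no zeros, so it equals $e^h$ for some entire $h$. If it also lies between positive constants on $\mathbb R^d$, then $h\in\mathcal B$.

*Step 1: $\operatorname{ord}_ZG\neq0$ for some $Z$.* Otherwise, $S(y,\cdot)=e^hS(\hat y,\cdot)$ with $h\in\mathcal B$. Lemma 4 gives $L_y=e^hL_{\hat y}$ for all $\tau$. Setting $\tau=0$ gives $e^h=1$. Hence $a(y,\cdot)=a(\hat y,\cdot)$, contrary to the choice of $\hat y$.

*Step 2: The orders of $G$ and $G'$ are proportional.* Differentiating (8) gives
$$
D_t\,\frac{dG}{G}-D_t'\,\frac{dG'}{G'}=dR,
$$
which extends to an identity of meromorphic forms on $\mathbb C^d$. Take a smooth point of $Z$ that lies on no other component of the zero sets of the four functions $S$. Integrate the identity over a small circle around this point, in a complex line transversal to $Z$. The integral of $dR$ is zero, because $R$ is single valued. Therefore,
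$$
D_t\operatorname{ord}_ZG=D_t'\operatorname{ord}_ZG'\quad\text{for every }Z. \tag{9}
$$

*Step 3: Factorization.* By Step 1 and (9), $D_t/D_t'=m/n$ for some positive integers $m$ and $n$. By (9) again, $G^m/(G')^n$ has order zero along every $Z$, so it equals $e^h$ with $h\in\mathcal B$. Clear denominators and apply Lemma 4 to get
$$
L_y^m\,(L'_{\hat y})^n=e^h\,(L_y')^n\,L_{\hat y}^m\quad\text{for all }\tau\text{ and }z.
$$
Setting $\tau=0$ gives $e^h=1$.

Now fix a real $z$ with $a(y,z)\ne a(\hat y,z)$. The four factors are polynomials of degree one in $\tau$ with constant term one, and $L_y\neq L_{\hat y}$. Unique factorization gives $L_y'=L_y$ and $L'_{\hat y}=L_{\hat y}$, and then $m=n$. So $D_t'=D_t$, and $a'(y,z)=a(y,z)$ on a nonempty open set of $z$. By analyticity, this equality holds everywhere. Because $y$ was arbitrary, $p'_{k,t}=p_{k,t}$ for all $k$.

Finally, if $V_t\simeq b$, then (8) holds with all primed terms deleted. Step 2 then gives $\operatorname{ord}_ZG=0$ for all $Z$, which contradicts Step 1. ∎

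### 3.4 The identified set

To move from one horizon to the next, we need to undo the perceived transition $M_t$.

**Lemma 6.** Suppose that Assumptions 1 and 2 hold. Let $U$ be bounded and continuous, and let $b\in\mathbb R^J$. If $M_t\Pi U\simeq b$, then $b\simeq0$ and $U\simeq0$.

*Proof.* The hypothesis says that the differences between the coordinates of $M_t\Pi U-b$ vanish. By Lemma 3, it holds with $f^\circ$ in place of $f$. By analytic continuation, it then holds at all complex $z$ at which no $S(y,z)$ is zero.

Take $z^n=(\zeta_n,0,\dots,0)$, with the $\zeta_n$ on a horizontal line and $\operatorname{Re}f_1^\circ(\zeta_n)\to\infty$. By Lemma 1, the $a_k$ and $\Pi U$ are bounded along this sequence. So the term for action 1 dominates each $S(y,z^n)$, and $M_t(z^n)\to Q_1$. Because $Q_1\Pi U(z^n)\simeq0$, we obtain $b\simeq0$.

Return to the original $f$ and real $z$. The product $\det M_t(z)\prod_yS(y,z)$ is the value at $\tau=e^{f(z)}$ of
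$$
\det\Big(Q_K+\sum_{k<K}\tau_k\operatorname{diag}\big(e^{a_k(\cdot,z)}\big)Q_k\Big).
$$
This polynomial in $\tau$ has coefficients in $\mathcal E$ and constant term $\det Q_K\neq0$. By Lemmas 3 and 4, $\det M_t$ cannot vanish identically. So $M_t(z)$ is nonsingular on a nonempty open set. On that set, $M_t\Pi U\simeq0$ implies $\Pi U\simeq0$. Lemma 1 gives $U\simeq0$. ∎

**Theorem 2 (Point identification).** Suppose that the data are generated by a structure that satisfies Assumptions 1–3.

(a) The price effects $f$, the discount function $D_1,D_2,\dots$, the perceived choice probabilities $p_{k,t}$, and the preferred choice probabilities $p^*_{k,t}$ are identified, for all $k$ and $t$.

(b) If there is no $\delta$ such that $D_t=\delta^t$ for all $t$, then utility is identified up to one additive constant, common to all states and actions.

(c) If $D_t=\delta^t$ for all $t$, then the identified set for $(\alpha_1,\dots,\alpha_K)$ consists exactly of the collections $\big(\alpha_k+(I-\delta Q_k)\gamma\big)_{k=1}^K$ with $\gamma\in\mathbb R^J$.

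*Proof.* Take any structure with the same $s$. Lemma 2 gives $f'=f$ and the vectors $c$ and $\nu$ in (5). We show by induction that
$$
V_t'\simeq V_t+D_{t-1}c. \tag{10}
$$
For $t=1$, this is part of (5). Suppose that it holds at $t$. Lemma 5 gives $D_t'=D_t$ and $p'_{k,t}=p_{k,t}$. Hence $M_t'=M_t$ and, by (3) and (5), $r_t'=r_t+\nu-M_tc$. Subtracting the two versions of (4) and using (10) gives
$$
M_t\Pi\left(V_{t+1}'-V_{t+1}-D_tc\right)\simeq D_{t-1}c-D_t\nu .
$$
By Lemma 6, (10) holds at $t+1$, and
$$
D_{t-1}c\simeq D_t\nu. \tag{11}
$$
This completes the induction and identifies all $D_t$ and $p_{k,t}$.

By (5) and (10), the vectors $\alpha_k'+Q_k\Pi V'_{t+1}/D_t$ and $\alpha_k+Q_k\Pi V_{t+1}/D_t$ differ by a vector that does not depend on $k$. So the preferred choice probabilities also agree. This proves (a).

In case (b), the ratio $D_t/D_{t-1}$ takes at least two values. Then (11) forces $c\simeq0$ and $\nu\simeq0$, and (5) gives the claim.

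In case (c), we have $\delta<1$, and (11) gives $\nu=c/\delta+\kappa\mathbf 1$ for a scalar $\kappa$. So (5) has the stated form, with $\gamma=c/\delta+\kappa\mathbf 1/(1-\delta)$. Conversely, take any $\gamma$, and set $\alpha_k'=\alpha_k+(I-\delta Q_k)\gamma$ and $W_t'=W_t+\delta\gamma$. This leaves the $p_{k,t}$ unchanged. The solution to (4) becomes $V_t'=V_t+\delta^t\gamma$, which leaves $s$ unchanged. ∎

If behavior is stationary, $s$ is also what the agent will do in the future. Comparing $p^*_{k,t}$ with $s_k$ then gives her preference reversals, and comparing $p_{k,t}$ with $s_k$ gives her naivete, by state and by horizon.

Her demand for commitment follows as well. Suppose that she can force her next self to choose $k$ in state $x$. Conditional on reaching $x$, she gains $D_1(u_k-\bar f)+Q_k\Pi V_2-V_1$. By (2)–(4), this equals
$$
D_1\left[\sum_jp_{j,1}(x)\ln\frac{p_{j,1}(x)}{p^*_{j,1}(x)}+\ln p^*_{k,1}(x)\right].
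$$
The first term is the loss from the reversal that she anticipates. The second, which is negative, is the cost of giving up flexibility. Both are identified.

Part (c) is the familiar ambiguity of utility under geometric discounting (Rust, 1994; Ng, Harada, and Russell, 1999). Utility can be moved between adjacent periods at the exchange rate $\delta$ without affecting choices. Part (b) shows that any departure from a single exchange rate removes this ambiguity. Cao, Cohen, and Szpruch (2021) obtained a related result from two geometric agents with different, known discount factors. Here, one agent with an unknown discount function suffices.

The exclusion restrictions matter for part (b). Without restrictions on utility, an ambiguity remains under non-geometric discounting too (Skalse and Abate, 2024). Levy and Schiraldi (2020), Wang, Weiergraeber, and Xiao (2022), and Hao, Kasahara, and Shimotsu (2026) give other ways to avoid normalizing a reference action.

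## 4 Extension to unknown shock distributions

If the price effects are as in case (ii) of Assumption 2, we need neither the logit form nor knowledge of the shock distribution.

### 4.1 Model

Let $\mathbb E\epsilon_K=0$ and $e=(\epsilon_k-\epsilon_K)_{k<K}$. Call the distribution of $e$ *regular* if it has a finite mean, a continuous positive density $g$, and a real analytic surplus function
$$
m(w)=\mathbb E\max\{w_1+e_1,\dots,w_{K-1}+e_{K-1},0\}.
$$
The logit and probit models are regular. So is any distribution with a finite mean after convolution with a nondegenerate normal distribution, however small its variance.

At value contrasts $w$, actions $1,\dots,K-1$ are chosen with probabilities $\nabla m(w)$. Because $g$ is positive and continuous, each choice probability, including that of $K$, has a strictly negative derivative with respect to each other action's value. So the Hessian of $m$ has negative off-diagonal entries and is strictly diagonally dominant. The map $\nabla m$ is a bijection onto the open simplex (Hotz and Miller, 1993; Norets and Takahashi, 2013), and therefore has a real analytic inverse.

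A structure now includes a regular distribution. We use $\nabla m$ in (2), and replace $-\sum_kp_{k,t}\ln p_{k,t}$ in (3) with the expected shock of the chosen action, which is $m(w)-w\cdot\nabla m(w)$ at $w=f+a$. Then (7) holds with $m(f+a)$ in place of $\ln S$.

### 4.2 Identification

**Theorem 3 (Unknown shock distribution).** Suppose that the data are generated by a structure that satisfies Assumptions 1–3, with case (ii) of Assumption 2 for every $k<K$. Then the distribution of $e$ is identified among all regular distributions, up to location and a common scale factor. Once these are fixed, all conclusions of Theorem 2 hold. The identified $D_t$, $p_{k,t}$, and $p^*_{k,t}$ do not depend on how they are fixed.

*Proof.* *Step 1: A known distribution.* Lemma 2 holds because $\nabla m$ is injective. The proof of Theorem 2 therefore applies once we have shown Lemmas 5 and 6.

For Lemma 5, fix $y$, $\hat y$, and $z$ such that $a=a(y,z)$ and $\hat a=a(\hat y,z)$ differ. By Lemma 3, we can replace $f(z)$ with a free variable $\theta\in\mathbb R^{K-1}$ in the counterpart of (8). So
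$$
D_t[m(\theta+a)-m(\theta+\hat a)]-D_t'[m(\theta+a')-m(\theta+\hat a')]
$$
equals a constant plus a fixed linear combination of the first derivatives of $m$ at the same four points.

Because $\sum_k\partial_km(w)=1-\Pr(e\le-w)$, the operator $\partial_1\cdots\partial_{K-1}\sum_k\partial_k$ maps $m(w)$ to $\pm g(-w)$. Apply this operator and take Fourier transforms. The transform of $g$ is continuous and nonzero near the origin. So, near $\omega=0$ and thus for all $\omega$,
$$
D_t\big(e^{i\omega\cdot a}-e^{i\omega\cdot\hat a}\big)-D_t'\big(e^{i\omega\cdot a'}-e^{i\omega\cdot\hat a'}\big) \tag{12}
$$
is a finite linear combination of functions $\omega_le^{i\omega\cdot w}$. The functions $e^{i\omega\cdot w}$ and $\omega_le^{i\omega\cdot w}$, over distinct $w$ and $l$, are linearly independent. Hence (12) is zero.

As $a\neq\hat a$ and both discount factors are positive, this gives $D_t'=D_t$ and $a'=a$. Analyticity extends $a'(y,z)=a(y,z)$ to all $z$. With the primed terms deleted, (12) cannot be zero, which gives the last claim of Lemma 5.

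For Lemma 6, again replace $f(z)$ with $\theta$. Letting $\theta_1\to\infty$ gives $b\simeq Q_1\Pi U\simeq0$. Letting all $\theta_k\to-\infty$ gives $Q_K\Pi U\simeq b\simeq0$, so that $U\simeq0$.

*Step 2: The distribution.* Take two structures with the same $s$ and surplus functions $m$ and $m'$. Write their current value contrasts as $f(z)+\ell(y,z)$ and $f'(z)+\ell'(y,z)$, where
$$
\ell_k=\alpha_k-\alpha_K+(Q_k-Q_K)\Pi V_1
$$
and $\ell'_k$ are analytic in $z$. The map $\Psi=(\nabla m')^{-1}\circ\nabla m$ is real analytic and satisfies
$$
\Psi_k\big(f(z)+\ell(y,z)\big)=f_k'(z_k)+\ell_k'(y,z). \tag{13}
$$

Fix $z_k$ and apply Lemma 3 to the other prices. This shows that $\Psi_k(w)$ does not vary with $w_j$, $j\neq k$, whenever $w_k$ lies in the range of $f_k+\ell_k(y,\cdot)$. That range contains an open interval, because $\ell_k$ is analytic and $f_k$ is not. By analyticity, $\Psi_k$ depends only on $w_k$. Denote its derivative by $\dot\Psi_k$.

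If $K\geq3$, differentiate $\nabla m=\nabla m'\circ\Psi$ to get
$$
\partial_j\partial_km(w)=\partial_j\partial_km'(\Psi(w))\,\dot\Psi_j(w_j).
$$
Both Hessians are symmetric with negative off-diagonal entries. Hence $\dot\Psi_j(w_j)=\dot\Psi_k(w_k)$ for all $w$ and $j\neq k$, and all these derivatives equal one positive constant.

If $K=2$, difference (13) between $y$ and $\hat y$ and apply Lemma 3. It follows that $\Psi(\theta+\ell(y,z))-\Psi(\theta+\ell(\hat y,z))$ does not depend on $\theta$. So every value of $\ell(y,z)-\ell(\hat y,z)$ is a period of $\dot\Psi$. For some pair $y,\hat y$, these values fill a nondegenerate interval. Otherwise, $Q_K\Pi V_1$, and thus $V_1$, would be $\simeq$ a constant vector, which Step 1 excludes. So $\dot\Psi$ is again a positive constant.

In both cases, $\Psi(w)=\sigma w+\lambda$ with $\sigma>0$. Equating the probabilities of action $K$ gives $\Pr(e\le-w)=\Pr(e'\le-\sigma w-\lambda)$ for all $w$. So $e$ is distributed as $(e'+\lambda)/\sigma$. In the second structure, move $\lambda$ from the utilities to the shocks, and divide all utilities, shocks, and values by $\sigma$. This changes neither its discount function nor any of its choice probabilities. The two structures now have the same distribution of $e$, and Step 1 applies. ∎

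## 5 Quasi-hyperbolic discounting

### 5.1 Model and existence

We return to logit shocks and specialize to the preferences of O'Donoghue and Rabin (2001) and Fang and Wang (2015). Let $0<\beta\le\tilde\beta\le1$ and $0<\delta<1$. The agent believes that her future selves play a stationary equilibrium among sophisticated agents with factors $(\tilde\beta,\delta)$. The long run value $v$ of such an equilibrium is a bounded continuous solution to
$$
v(x)=\ln\sum_ke^{u_k(x)+\tilde\beta\delta Q_k(y)\Pi v(z)}-\bar f(z)+(1-\tilde\beta)\delta\sum_kp_k(x;\tilde\beta\delta v)\,Q_k(y)\Pi v(z). \tag{14}
$$
This is the structure with $D_t=\beta\delta^t$, $W_t=\tilde\beta\delta v$, and $V_t=\beta\delta^tv$. ADI proved existence with finitely many states using Brouwer's theorem. A similar argument works here.

**Theorem 4 (Existence).** Under Assumption 1, equation (14) has a bounded continuous solution.

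*Proof.* Let $\Gamma(\varphi)$ be the right hand side of (14) with $\varphi$ in place of $\Pi v$ throughout. Then $\|\Gamma(\varphi)\|\le C+\delta\|\varphi\|$, where $C=\max_k\|\alpha_k\|+\ln K$. Let $\rho=C/(1-\delta)$. Because the normal density has an integrable gradient, there is a $\Lambda$ such that $\Pi U$ is $\Lambda$-Lipschitz whenever $\|U\|\le\rho$.

The $\Lambda$-Lipschitz functions bounded by $\rho$ form a convex set that is compact under locally uniform convergence. The map $\Pi\circ\Gamma$ sends this set into itself. It is continuous by dominated convergence, because pointwise and locally uniform convergence coincide on the set. By the Schauder–Tychonoff theorem, it has a fixed point $\varphi$. Then $v=\Gamma(\varphi)$ solves (14). ∎

### 5.2 Identification

In this model, Assumption 3 holds as soon as the endogenous state matters for long run utility.

**Theorem 5 (Partially naive special case).** Suppose that Assumptions 1 and 2 hold, and that there is no $\gamma\in\mathbb R^J$ such that $\alpha_k\simeq(I-\delta Q_k)\gamma$ for all $k$. Then $(\beta,\tilde\beta,\delta)$ is point identified, whichever solution to (14) generates the data. If $\beta<1$, utility is identified up to an additive constant.

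*Proof.* Suppose that Assumption 3 fails. As noted below that assumption, we then have $v\simeq\gamma$ for some $\gamma\in\mathbb R^J$. For each $k$, the logarithmic term in (14) equals $u_k+\tilde\beta\delta Q_k\Pi v-\ln p_{k,1}$, and $p_{k,1}$ does not depend on $y$. So
$$
\gamma\simeq\alpha_k+\tilde\beta\delta Q_k\gamma+(1-\tilde\beta)\delta M_1\gamma\quad\text{for all }k.
$$
If $\tilde\beta=1$, this contradicts the hypothesis. If $\tilde\beta<1$, Lemma 6 gives $\gamma\simeq0$. Then $\alpha_k\simeq0$ for all $k$, which also contradicts the hypothesis.

Theorem 2 therefore applies. It gives $\delta=D_2/D_1$, $\beta=D_1^2/D_2$, and the claim about utility. If $\beta=1$, then $\tilde\beta=1$. Otherwise, let $\Delta=\delta(Q_1-Q_K)\Pi v$. The functions
$$
\ln\frac{p_{1,1}}{p_{K,1}}-\ln\frac{s_1}{s_K}=(\tilde\beta-\beta)\Delta\qquad\text{and}\qquad\ln\frac{p^*_{1,1}}{p^*_{K,1}}-\ln\frac{s_1}{s_K}=(1-\beta)\Delta
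$$
are identified. If $\Delta$ vanished identically, we would have $Q_K\Pi v\simeq0$ and thus $V_1\simeq0$, contrary to Lemma 5. So their ratio at some state identifies $\tilde\beta$. ∎

## 6 Application to brand loyalty

ADI applied their results to household demand for margarine. In that model, actions $1,\dots,K-1$ are brands, action $K$ is an outside good, and $y$ is the brand bought last. Each $Q_k$, $k<K$, has equal rows, and $Q_K=I$. So Assumption 1(b) holds. Equation (1) adds to ADI's exclusion of rival prices that price and loyalty enter separably, as in Dubé, Hitsch, and Rossi (2010). In return, it leaves the utility of the outside good free.

For two brands $j$ and $k$, and any $W$, the log odds $\ln[p_j(x;W)/p_k(x;W)]$ equal $\alpha_j(y)-\alpha_k(y)$ plus terms that do not depend on $y$. So Assumption 3 holds for all beliefs if the *observed* odds between some two brands vary with the brand bought last. In this model, all three assumptions therefore follow from conditions on the data alone. Under these conditions, purchase probabilities identify the household's whole discount function and all of its forecasts of its own purchases.

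ADI placed prices in 30 bins. By Theorem 1, the resulting finite model cannot identify an unrestricted discount function, however many exclusion restrictions it has. Discretizing prices thus changes what can be identified.

Our results also cover Rust's (1987) replacement problem with a replacement price that satisfies Assumptions 1(a) and 2. Replacement is a renewal action. The transition matrix for keeping the machine is triangular, and it is nonsingular if mileage can stay in its current bin.

## 7 Concluding remarks

The obstacle to identification with naive agents has been that the choice probabilities they expect are not in the data. We have shown that these probabilities can be recovered from the way current choices respond to news about future prices. In a model with continuous and persistent prices, this response separates what the agent wants from what she expects at every horizon. Neither data on commitment nor elicited forecasts are needed.

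The results have limits. They maintain separable price effects, rational expectations about states, and correct beliefs about future utility. They do not cover every nonconstant price effect, and they do not address partial naivete with finitely many states.

Most importantly, they concern identification, and we have derived no rates of convergence. Each horizon requires a further Gaussian deconvolution and an analytic continuation, so we expect nonparametric estimates to be imprecise. ADI's concern about precision therefore stands, and data on commitment may be of great value in estimation.

## References

Abbring, J. H. and Ø. Daljord (2020a). A comment on "Estimating dynamic discrete choice models with hyperbolic discounting" by Hanming Fang and Yang Wang. *International Economic Review* 61, 565–571.

Abbring, J. H. and Ø. Daljord (2020b). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11, 471–501.

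Abbring, J. H., Ø. Daljord, and F. Iskhakov (2025). Identifying present-biased discount functions in dynamic discrete choice models. arXiv:2507.07286.

An, Y., Y. Hu, and R. Xiao (2021). Dynamic decisions under subjective expectations: A structural analysis. *Journal of Econometrics* 222, 645–675.

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica* 20, 357–396.

Cao, H., S. N. Cohen, and Ł. Szpruch (2021). Identifiability in inverse reinforcement learning. *Advances in Neural Information Processing Systems* 34.

Carrera, M., H. Royer, M. Stehr, J. Sydnor, and D. Taubinsky (2022). Who chooses commitment? Evidence and welfare implications. *Review of Economic Studies* 89, 1205–1244.

Daljord, Ø., D. Nekipelov, and M. Park (2019). Comments on "Identification and semiparametric estimation of a finite horizon dynamic discrete choice model with a terminating action." *Quantitative Marketing and Economics* 17, 439–449.

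Dubé, J.-P., G. J. Hitsch, and P. E. Rossi (2010). State dependence and alternative explanations for consumer inertia. *RAND Journal of Economics* 41, 417–445.

Fang, H. and Y. Wang (2015). Estimating dynamic discrete choice models with hyperbolic discounting, with an application to mammography decisions. *International Economic Review* 56, 565–596.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

Hao, Y., H. Kasahara, and K. Shimotsu (2026). Semiparametric identification of the discount factor and payoff function in dynamic discrete choice models. arXiv:2507.19814.

Heidhues, P. and P. Strack (2021). Identifying present bias from the timing of choices. *American Economic Review* 111, 2594–2622.

Hotz, V. J. and R. A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60, 497–529.

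Lang, S. (1987). *Introduction to Complex Hyperbolic Spaces*. Springer.

Levy, M. and P. Schiraldi (2020). Identification of intertemporal preferences in history-dependent dynamic discrete choice models. CEPR Discussion Paper 14447.

Mahajan, A., C. Michel, and A. Tarozzi (2025). Identification of time-inconsistent models: The case of insecticide treated nets. *Review of Economic Studies*, advance version.

Ng, A. Y., D. Harada, and S. Russell (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *Proceedings of the Sixteenth International Conference on Machine Learning*, 278–287.

Norets, A. and S. Takahashi (2013). On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics* 4, 149–155.

O'Donoghue, T. and M. Rabin (2001). Choice and procrastination. *Quarterly Journal of Economics* 116, 121–160.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55, 999–1033.

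Rust, J. (1994). Structural estimation of Markov decision processes. In *Handbook of Econometrics*, Volume 4, 3081–3143. North-Holland.

Skalse, J. and A. Abate (2024). Partial identifiability in inverse reinforcement learning for agents with non-exponential discounting. arXiv:2412.11155.

Tsubota, T. (2026). Identifying dynamic discrete choice models with hyperbolic discounting. *Japanese Economic Review* 77, 45–67.

Wang, C., S. Weiergraeber, and R. Xiao (2022). Identification of dynamic discrete choice models with hyperbolic discounting using a terminating action. Working paper, Indiana University.

Wiener, N. (1932). Tauberian theorems. *Annals of Mathematics* 33, 1–100.
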